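# How Many Bootstrap Models Cover the True Boundary? Limits of Min-Margin Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-margin sampling queries near the decision boundaries of $K$ models, each trained on a bootstrap sample $\beta$ times the size of the initial sample. We study how often these models fail to straddle the true boundary, for binary problems in which the data and the learner are mirror-symmetric. For large initial samples, the worst-case probability of missing a given boundary point is $K^{-\gamma+o(1)}$, where $\gamma=\min\{\ln 2/\beta,\ 1/(e^\beta-1)\}$. For $\beta\le\ln2$, the linear SVM in the original analysis of min-margin attains this worst case. Covering the whole boundary with linear models in dimension $d$ can require $e^{\Omega(d)}$ models. We prove that $e^{O(d)}$ suffice for every mirror-symmetric linear learner when $\beta<\ln2$, and that $e^{O(d^2)}$ suffice for any fixed $\beta$.

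## 1 Introduction

In one-shot active learning, the whole labeling budget is committed on the basis of a small initial sample. If that sample is misleading, no later round can correct it. Jiang and Gupta [1] address this with *min-margin* sampling, which queries near the boundaries of several bootstrapped models. Their explanation for its success is that an unreliable initial sample produces variable models, which together cover the region where labels are needed.

Their theorem supports this explanation for a linear SVM on a half-circle, provided the ensemble contains every possible bootstrap model. The algorithm itself draws only $K$ models. We ask how far the explanation holds for finite $K$, other learners and higher dimensions. The difficulty is that all the models share one initial sample, so their errors are dependent.

Later analyses of margin sampling [2, 3] concern selection with a single model. The closest coverage results come from statistics. Hartigan [4] showed that random half-samples bracket a center of symmetry for particular estimators, such as the mean. The HulC [5] handles general median-unbiased estimators, but trains them on disjoint data. Wendel's theorem [6] says that about $2d$ independent symmetric points surround the origin in $\mathbb R^d$. Guarantees for bagging an arbitrary learner [7] control stability rather than coverage. Our upper bounds apply to overlapping bootstrap samples and need no smoothness or asymptotic normality.

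The problem is also related to correlation distillation. Mossel et al. [8] found the exponent at which $K$ players can agree on a bit from noisy copies of a random string. Bootstrapping erases examples instead of corrupting them. Erasures have been studied for two players (see [9]). For many players we find two regimes, separated at $\beta=\ln 2$. One is handled with the inequality and the Gaussian example of [8]. The other, in which the SVM is extremal, needs a different argument.

The remaining sections are arranged as follows.

- Section 2 recalls min-margin, defines coverage and gives a motivating example.
- Section 3 gives the sharp exponent for one boundary point, its consequences for the selected batch, and the bounds for the whole boundary.
- The Appendix contains the proofs.

## 2 Min-Margin Sampling and Coverage

### 2.1 Preliminaries

The initial sample consists of $m$ independent examples from each of two class distributions $P_+$ and $P_-$. A learner $H$, possibly randomized, maps a multiset of labeled examples to a real score function $h$. The prediction at $z$ is the sign of $h(z)$, and the margin is $|h(z)|$.

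**Definition 1 (Mirror problem).** The triple $(P_+,P_-,H)$ is a *mirror problem* if there is a measurable involution $\sigma$ of the input space such that:

1. $\sigma$ carries $P_+$ to $P_-$.
2. For every training set $\mathcal T$, training on $\{(\sigma x,-y):(x,y)\in\mathcal T\}$ gives a score with the same law as $-H(\mathcal T)\circ\sigma$.

The *true boundary* is $\partial=\{z:\sigma z=z\}$.

Both synthetic settings of [1] have this form: the SVM on the half-circle, and logistic regression on two spherical Gaussians. When $\sigma$ is a linear reflection, fully connected networks with centered Gaussian initialization, trained by gradient descent on the logistic loss, also qualify. Some such assumption is necessary, since resampling cannot repair a learner that always errs in one direction.

### 2.2 Min-Margin Algorithm

For $j=1,\dots,K$, independently draw $\lfloor\beta m\rfloor$ examples with replacement from each class and train a model $h_j$. Then query the $B$ candidates $z$ in a pool $\mathcal Z$ with the smallest values of $\min_j|h_j(z)|$.

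**Definition 2 (Missed point).** The ensemble *misses* $z\in\partial$ if $h_1(z),\dots,h_K(z)$ are all positive or all negative.

Throughout, $\beta>0$ is fixed and $\rho=1-e^{-\beta}$ is the limiting fraction of examples that appear in a bootstrap sample. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences.

### 2.3 Half-Circle Example

In the setting of [1, Theorem 1], inputs are points $(\cos\theta,\sin\theta)$. The angle is uniform on $[0,\pi/2]$ for positives and on $[-\pi/2,0]$ for negatives, and the pool is uniform on the half-circle. The SVM through the origin places its boundary midway between the innermost training examples of the two classes.

With probability about $2^{-L}$, the $L$ examples closest to angle zero are all negative. Any bootstrap sample containing one of them then gives a boundary at a positive angle. A bootstrap sample omits all $L$ with probability about $e^{-\beta L}$, so the ensemble is likely to miss when $e^{\beta L}\gg K$. This suggests a miss probability of order at least $K^{-\ln2/\beta}$. Models trained on $K$ independent initial samples would miss with probability $2^{1-K}$.

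## 3 Theoretical Analysis

Theorem 1 shows that no mirror problem has a worse exponent than this example when $\beta\le\ln2$, and identifies the worst case for larger $\beta$. Define

$$
\gamma=\min\Big\{\frac{\ln2}{\beta},\ \frac1{e^\beta-1}\Big\}.
$$

The first term is the minimum exactly when $\beta\le\ln2$. The *distinct-mean learner* on the half-circle removes duplicates and places its boundary midway between the two mean class angles.

**Theorem 1.** *Let $K\ge2$.*

*(a) For every mirror problem, every $z\in\partial$ and every $m\ge\ln^2K$,*

$$
\mathbb P(z\text{ is missed})\le K^{-\gamma}e^{C\sqrt{\ln K}}.
$$

*(b) On the half-circle, for all $m$ sufficiently large in terms of $K$ and $\beta$, the point $(1,0)$ is missed with probability at least $cK^{-\ln2/\beta}$ by the SVM, and with probability at least $cK^{-1/(e^\beta-1)}/\sqrt{\ln K}$ by the distinct-mean learner.*

Thus $\gamma$ is the exact worst-case exponent for every $\beta$. At the default $\beta=1$ of [1], it is $1/(e-1)\approx0.58$. Part (a) does not depend on the input dimension or on the complexity of the learner.

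We next turn to the selected batch. As in [1], let $\Theta^*$ be the smallest squared angle in the batch. For margin sampling with fixed $B$, the calculation in [1] gives $\lim_{|\mathcal Z|\to\infty}\mathbb E\Theta^*\le\pi^2/(8m^2)$.

**Corollary 1.** *Consider the SVM on the half-circle, with $K\ge2$ and $m$ sufficiently large in terms of $K$ and $\beta$. The following hold for every batch size $B$.*

*(a) Any rule that queries only between the two outermost bootstrap boundaries returns a single-class batch with probability at least $cK^{-\ln2/\beta}$. It also has $\mathbb E\Theta^*\ge cK^{-\ln2/\beta}m^{-2}$.*

*(b) In the limit $|\mathcal Z|\to\infty$, min-margin obeys the same bound on single-class batches, and has $\mathbb E\Theta^*\ge c/(m\ln K)^2$.*

With a large pool, the advantage over margin sampling in $\mathbb E\Theta^*$ is therefore at most a factor $O(\ln^2K)$. Even a variant that filled the whole disagreement region could gain at most $O(K^{\ln2/\beta})$.

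Finally, we ask that no boundary point be missed. A mirror problem has *rank at most $d$* if the restrictions to $\partial$ of all the learner's scores lie in one $d$-dimensional linear space of functions. For example, affine scores on $\mathbb R^d$ with a hyperplane as true boundary have rank at most $d$, however they are trained.

**Theorem 2.**

*(a) Consider a mirror problem of rank at most $d$, and let $0<\delta<1/2$. Put*

$$
N=\begin{cases}d+\ln(1/\delta),&\beta<\ln2,\\ d\,(d+\ln(1/\delta)),&\beta\ge\ln2.\end{cases}
$$

*If $m\ge CN$ and $K\ge e^{CN}$, then with probability at least $1-\delta$ no point of $\partial$ is missed.*

*(b) Let $P_\pm=\mathcal N(\pm\nu e_1,I_d)$ with $\nu>0$. Let the learner be logistic regression with an intercept and a fixed ridge penalty added to the summed loss. Fix $\eta\in(0,1)$. If $K\le e^{(1-\eta)\beta d/2}$, then*

$$
\liminf_{m\to\infty}\ \mathbb P(\text{some point of }\partial\text{ is missed})\longrightarrow1\qquad\text{as }d\to\infty.
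$$

For $\beta<\ln2$, the worst-case ensemble size for full coverage at constant confidence is thus $e^{\Theta(d)}$. Part (b) is a direct Gaussian calculation. The main work is in part (a), which rests on a nonlinear extension of Wendel's bound (Lemma 6).

## 4 Conclusion and Discussion

In mirror problems with enough initial data, bootstrap diversity covers any given boundary point, whatever the learner. The worst-case failure probability decays only polynomially in $K$, and we have determined its exponent. Covering all points at once can take exponentially many models in the dimension. For small $\beta$, halving $\beta$ has the same effect on the worst-case pointwise rate as squaring $K$.

These results concern coverage and the selected batch. They do not bound test error after retraining, since a learner may extrapolate beyond its queries. One gap remains: for $\beta\ge\ln2$, including $\beta=1$, we only place the worst-case size for full coverage between $e^{\Omega(d)}$ and $e^{O(d^2)}$.

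# Appendix

## A Proof of Theorem 1

The upper bound has three steps. (1) We pair the two classes and record by a sign whether each pair is mirrored, so that a bootstrap model sees a partly erased sign vector. (2) We consider the set $A$ of sign vectors on which the vote is almost always positive. On $-A$ it is almost never positive. (3) If $A$ is large, we couple a point of $A$ and a point of $-A$ so that they look identical after erasure, which contradicts step 2.

List the initial sample as $m$ independent pairs, each with one example per class. *Mirroring* a pair replaces $(x,+),(x',-)$ by $(\sigma x',+),(\sigma x,-)$. The *pattern* of a bootstrap sample from one class is the sorted list of its nonzero multiplicities.

For $I\subseteq[m]$, define a *bootstrap within $I$* as follows. Independently for each class, draw a pattern from its usual law and assign its entries to uniformly random distinct examples of that class in the pairs $I$. Then train the model. If either pattern has more than $|I|$ entries, declare failure and set $h=0$.

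**Lemma 1.** *Let $I$ be chosen independently of the data.*

*(a) Given the unordered initial sample, a bootstrap within $I$ can be coupled to equal an ordinary bootstrap unless it fails. If $|I|\ge(\rho+t)m$ with $0<t<1$, it fails with probability at most $Ce^{-ct^2m}$.*

*(b) Mirroring any fixed set of pairs preserves the law of the list. Given the list, mirroring all pairs in $I$ replaces the law of $h|_\partial$ by that of $-h|_\partial$.*

*Proof.* Given the unordered sample, the two classes are listed in independent uniform orders. Each pattern that fits is therefore assigned to uniformly random distinct examples of the whole class, independently across classes. This is the ordinary bootstrap. A pattern has expected length at most $\rho m+C$, and changing one draw changes its length by at most one. The bounded differences inequality gives (a). Part (b) follows from Definition 1, since the two patterns are independent and identically distributed. ∎

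Write $\mathrm{kl}(p,q)$ for the relative entropy, in nats, between Bernoulli laws. The next lemma is a strong data processing inequality for the Z-channel, proved here for completeness.

**Lemma 2.** *Let $0<r\le1/2$ and $\kappa=\log_2\frac1{1-r}$. Then $\mathrm{kl}(2rq,r)\le\kappa\,\mathrm{kl}(q,\tfrac12)$ for all $q\in[0,1]$.*

*Proof.* We have $\kappa\le1$, so convexity gives $\kappa\ge2^\kappa-1=r/(1-r)$. Let $F(q)$ be the right side minus the left side. Then $F(0)=F(\frac12)=F'(\frac12)=0$, and

$$
F''(q)=\frac{\kappa(1-2rq)-2r(1-q)}{q(1-q)(1-2rq)}.
$$

The numerator is nondecreasing in $q$ and nonnegative at $1/2$. So for some $q_0\le1/2$, $F$ is concave on $[0,q_0]$ and convex on $[q_0,1]$. Convexity gives $F\ge0$ on the second interval. Concavity then gives $F\ge0$ on the first. ∎

Let $\mu$ denote the uniform measure on $\{\pm1\}^n$.

**Lemma 3.** *Let $S\subseteq[n]$ contain each index independently with probability $r\in(0,1)$. Suppose $f(S,x_S)\ge0$ and $f(S,x_S)+f(S,-x_S)\le1$. Put*

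$$
u(x)=\mathbb E_Sf(S,x_S),\qquad \kappa(r)=\max\Big\{\log_2\frac1{1-r},\ \frac r{1-r}\Big\}.
$$

*Then for $0<\varepsilon<1$,*

$$
\mu\{u\ge1-\varepsilon\}\le\varepsilon^{1/\kappa(r)}\exp\Big(C_r\big(1+\sqrt{\ln(1/\varepsilon)}\big)\Big),
$$

*where $C_r$ depends only on $r$ and is bounded on compact subsets of $(0,1)$.*

*Proof.* Let $A=\{u\ge1-\varepsilon\}$, which we may assume is nonempty. Write $a=\mu(A)=e^{-L}$ and $\kappa=\kappa(r)$. Note that $u\le\varepsilon$ on $-A$.

**Case $r\ge1/2$.** We use [8, Corollary 3.5]: if $X,X'$ are uniform sign vectors whose coordinate pairs are independent with correlation $\alpha\in[0,1)$, and $A,A'$ both have measure $a$, then $\mathbb P(X\in A,X'\in A')\ge a^{2/(1-\alpha)}$.

Take $X$ uniform and independent of $S$. Let $X'$ equal $X$ on $S$ and $-X$ elsewhere. Then $\alpha=2r-1$, the vector $X'$ is also independent of $S$, and $f:=f(S,X_S)=f(S,X'_S)$. Hence

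$$
a^{1/(1-r)}\le\mathbb P(X\in A,\,X'\in-A)\le\mathbb E[1_A(X)(1-f)]+\mathbb E[1_{-A}(X')f]\le2a\varepsilon .
$$

So $a^\kappa\le2\varepsilon$, which suffices.

**Case $r<1/2$.** Take independent $X$ and $X'$, uniform on $A$ and $-A$ respectively. Now form $S$ by keeping each index where they agree, independently with probability $2r$. Again $f:=f(S,X_S)=f(S,X'_S)$. We compare this $S$ with the product law one coordinate at a time, in the spirit of [10].

Let $\mathcal F_i$ be generated by $X$, $X'_1,\dots,X'_i$ and $S\cap[i]$. Put

$$
q_i=\mathbb P(X_i'=X_i\mid\mathcal F_{i-1}),\qquad J_i=\mathrm{kl}(q_i,\tfrac12).
$$

Then $\mathbb P(i\in S\mid\mathcal F_{i-1})=2rq_i$. Define

$$
\ell_i=\begin{cases}2q_i,&i\in S,\\ (1-2rq_i)/(1-r),&i\notin S,\end{cases}\qquad \Lambda=\prod_i\ell_i.
$$

For any $g\ge0$ we have $\mathbb E[g(1_{i\in S})/\ell_i\mid\mathcal F_{i-1}]\le rg(1)+(1-r)g(0)$. Applying this for $i=n,\dots,1$ gives

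$$
\mathbb E[(1-f)/\Lambda]\le\mathbb E[1-u(X)]\le\varepsilon. \tag{1}
$$

Exchanging the roles of $X$ and $X'$ defines $\Lambda'$, with

$$
\mathbb E[f/\Lambda']\le\varepsilon. \tag{2}
$$

It remains to bound $\Lambda$. Let $0<\eta\le1/2$. For $v\in[0,2]$ and $q\in[0,1]$,

$$
v^{1+\eta}-1-(1+\eta)(v-1)\le\eta(1+\eta)2^\eta\,(v\ln v-v+1), \tag{3}
$$

$$
\tfrac12\big[(2q)^{1-\eta}+(2-2q)^{1-\eta}\big]\le1-\eta(1-\eta)\,\mathrm{kl}(q,\tfrac12). \tag{4}
$$

The two sides agree to first order at $v=1$ and at $q=1/2$, so it is enough to compare second derivatives. For (3), use $v^{\eta-1}\le2^\eta/v$. For (4), write $2q=1+s$ and use

$$
\tfrac12\big[(1+s)^{-1-\eta}+(1-s)^{-1-\eta}\big]\ge(1-s^2)^{-1-\eta}\ge(1-s^2)^{-1}.
$$

Both possible values of $\ell_i$ lie in $[0,2]$. Average (3) over them with weights $r$ and $1-r$, and apply Lemma 2. This gives

$$
\mathbb E[\ell_i^\eta\mid\mathcal F_{i-1}]\le\exp\big(\eta(1+\eta)2^\eta\kappa J_i\big).
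$$

Let $V_i$ be twice the conditional probability of the realized $X_i'$ given $X'_1,\dots,X'_{i-1}$. Then $\prod_iV_i=e^L$, and (4) gives

$$
\mathbb E[V_i^{-\eta}\mid\mathcal F_{i-1}]\le\exp\big(-\eta(1-\eta)J_i\big).
$$

These two bounds define nonnegative supermartingales starting at 1. By Markov's inequality, each of the following holds with probability at least $7/8$:

$$
\ln\Lambda\le(1+\eta)2^\eta\kappa\sum_iJ_i+\frac{\ln8}\eta,\qquad
(1-\eta)\sum_iJ_i\le L+\frac{\ln8}\eta .
$$

Choose $\eta=1/(2+\sqrt L)$. Then $\Lambda\le M$ with probability at least $3/4$, where $\ln M=\kappa L+C_0(1+\sqrt L)$ and $C_0$ is an absolute constant. The same holds for $\Lambda'$. By (1) and (2),

$$
\tfrac12\le\mathbb P(\Lambda\le M,\ \Lambda'\le M)\le M\,\mathbb E\Big[\frac{1-f}\Lambda+\frac f{\Lambda'}\Big]\le2M\varepsilon .
$$

Thus $\ln(1/\varepsilon)\le\kappa L+C_0(1+\sqrt L)+\ln 4$. If $L\ge\ln(1/\varepsilon)/\kappa$, the lemma holds directly. Otherwise, substitute $\sqrt L\le\sqrt{\ln(1/\varepsilon)/\kappa}$ and rearrange. ∎

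**Proof of Theorem 1(a).** By increasing $C$, we may assume $K$ is large. Put $t=C_1/\sqrt{\ln K}$ and $r=\rho+2t\le(1+\rho)/2$. Let $S\subseteq[m]$ contain each index independently with probability $r$. Since $m\ge\ln^2K$, Hoeffding's inequality and Lemma 1(a) show that a bootstrap within $S$ fails with probability at most $K^{-\gamma-1}$, provided $C_1$ is large enough.

Let $p$ be the probability that an ordinary bootstrap model has $h(z)>0$, given the unordered sample $\mathcal T_0$. Let $U$ be the corresponding probability for a bootstrap within the random set $S$, given the list of pairs. Lemma 1(a) gives $p\le\mathbb E[U\mid\mathcal T_0]+K^{-\gamma-1}$. The map $s\mapsto s^K$ is increasing, convex and $K$-Lipschitz on $[0,1]$, so

$$
\mathbb P(h_j(z)>0\text{ for all }j)=\mathbb Ep^K\le\mathbb EU^K+K^{-\gamma}.
$$

Now draw $x$ uniformly from $\{\pm1\}^m$ and mirror the pairs with $x_i=-1$. This does not change the law of $U$. Given the original list, let $f(S,x_S)$ be the probability that a bootstrap within $S$ of the mirrored list has $h(z)>0$. Lemma 1(b) shows that $f$ satisfies the hypothesis of Lemma 3.

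Since $\kappa(\rho)=1/\gamma$, we have $1/\kappa(r)\ge\gamma-Ct$. Taking $\varepsilon=\gamma\ln K/K$ gives

$$
\mathbb E_xu(x)^K\le\mu\{u\ge1-\varepsilon\}+e^{-K\varepsilon}\le K^{-\gamma}e^{C\sqrt{\ln K}}.
$$

Averaging over the list bounds $\mathbb EU^K$. The same argument applies to all-negative votes. ∎

**Proof of Theorem 1(b).** Let $\phi_j$ be the angle of the $j$th boundary.

*SVM.* Let $\xi_1<\dots<\xi_{2m}$ be the absolute angles in the initial sample. Their labels form a uniformly random arrangement, independent of the values $\xi_i$. Put $L=\lceil\ln(2K)/\beta\rceil$.

Let $E$ be the event that the first $L$ examples are negative and every bootstrap sample contains at least one of them. The first condition has probability tending to $2^{-L}$. Given it, a bootstrap sample omits all $L$ with probability

$$
(1-L/m)^{\lfloor\beta m\rfloor}\longrightarrow e^{-\beta L}\le\frac1{2K}.
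$$

So $\mathbb P(E)\ge2^{-L}/3\ge cK^{-\ln2/\beta}$ for large $m$. On $E$,

$$
\phi_j\ge(\xi_{L+1}-\xi_L)/2>0\quad\text{for every }j, \tag{5}
$$

and $(1,0)$ is missed.

*Distinct-mean learner.* In either class, let $I_j$ be the set of indices used by model $j$. In probability, $|I_j|/m\to\rho$ and $|I_j\cap I_l|/m\to\rho^2$ for $j\ne l$. Given these sets, each $\phi_j$ is a linear combination of independent, bounded, centered angles, with coefficients $O(1/m)$.

By the multivariate central limit theorem, $(\sqrt m\,\phi_j)_j$ converges in law to a positive multiple of $(\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_j)_j$, with independent standard normal $G_0,\dots,G_K$. Put $s=\sqrt{2\ln(2K)}$. With probability at least $1/2$, all of $G_1,\dots,G_K$ exceed $-s$. Independently,

$$
\mathbb P\Big(G_0>s\sqrt{(1-\rho)/\rho}\Big)\ge\frac{cK^{-(1-\rho)/\rho}}{\sqrt{\ln K}}.
$$

When both events occur, every coordinate of the limit is positive. Finally, $(1-\rho)/\rho=1/(e^\beta-1)$. ∎

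## B Proof of Corollary 1

(a) On $E$, every permitted query has angle at least the bound in (5), so all labels are positive. The event $E$ is independent of the spacing $\xi_{L+1}-\xi_L$, whose second moment is at least $c/m^2$. Both claims follow.

(b) For fixed $B$, the distance from the min-margin queries to $\{\phi_1,\dots,\phi_K\}$ tends to zero almost surely as $|\mathcal Z|\to\infty$. The single-class bound follows from (5). Also $\mathbb E\Theta^*\to\mathbb E\min_j\phi_j^2$.

Choose $b=\lceil C\ln K\rceil$ so that $2K(1-\rho/2)^b\le1/2$. A bootstrap sample contains no positive example among $\xi_1,\dots,\xi_b$ with probability tending to $(1-\rho/2)^b$, and likewise for negatives. So for large $m$, with probability at least $1/3$, every bootstrap sample contains both classes among these $b$ examples. This event is independent of the values $\xi_i$.

On this event, each $|\phi_j|$ is at least half the smallest of the $b-1$ spacings between $\xi_1,\dots,\xi_b$. All these spacings exceed $\pi s/2$ with probability $(1-(b-1)s)^{2m}$, which is at least $1/2$ for $s=1/(4mb)$. Hence $\mathbb E\min_j\phi_j^2\ge c/(mb)^2$. ∎

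## C Proof of Theorem 2

We group the data into a small number of blocks and mirror them in all possible ways. If many choices left all the models in an open halfspace, the normals of those halfspaces would define an odd map forbidden by the Borsuk–Ulam theorem. That theorem plays a related role in the sign-rank bounds of [11].

**Lemma 4.** *Let $q>d$ and let $v:\{\pm1\}^q\to\mathbb R^d$ be odd. Then there are at most $d+1$ vertices, all in one $d$-dimensional face of the cube, whose images have $0$ in their convex hull.*

*Proof.* Extend $v$ multilinearly to $[-1,1]^q$. The extension is odd and continuous. The $d$-skeleton of the cube is $(d-1)$-connected, so there is an odd continuous map from $S^d$ into it [12, Section 5.3]. By the Borsuk–Ulam theorem, $v$ vanishes somewhere on this skeleton. That value is a convex combination of the values at the vertices of one $d$-face. Carathéodory's theorem reduces their number to $d+1$. ∎

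The next lemma is proved by Talagrand's induction method [13].

**Lemma 5.** *Let $A\subseteq\{\pm1\}^n$ be nonempty and let $x$ be uniform. Independently, let $R$ contain each index independently with probability $\eta\in(0,1)$. Put*

$$
D_R(x)=\min_{x'\in A}|\{i\notin R:x_i\ne x_i'\}|,\qquad \lambda=\frac{1+\eta}{1-\eta}.
$$

*Then $\mathbb E\lambda^{D_R(x)}\le1/\mu(A)$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $a=\mu(A)$, and let the two sections of $A$ in the last coordinate have measures $a(1+t)$ and $a(1-t)$, with $0\le t\le1$.

With probability $(1+\eta)/2$, either $n\in R$ or $x_n$ selects the larger section, and we can use that section at no cost. Otherwise we can use the smaller section at no cost, or the larger one at cost one. By induction,

$$
a\,\mathbb E\lambda^{D_R(x)}\le\frac{1+\eta}{2(1+t)}+\frac{1-\eta}2\min\Big\{\frac1{1-t},\frac\lambda{1+t}\Big\}.
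$$

For $t\le\eta$, the first choice gives $(1-\eta t)/(1-t^2)\le1$. For $t\ge\eta$, the second gives $(1+\eta)/(1+t)\le1$. ∎

**Lemma 6.** *Let $1\le k\le n$. Suppose $T(S,\tau)\in\mathbb R^d$ is given for each $k$-subset $S\subseteq[n]$ and each $\tau\in\{\pm1\}^S$, with $T(S,-\tau)=-T(S,\tau)$. Let*

$$
A=\big\{x\in\{\pm1\}^n:\ 0\notin\operatorname{conv}\{T(S,x_S):|S|=k\}\big\}.
$$

*(a) We have $\mu(A)\le\mathbb P(\mathrm{Bin}(n,\frac12)<k+d)$.*

*(b) Let $0<\eta<1/4$ and $q=\lceil d/\eta\rceil$. If $q$ divides $n$ and $k\le(1-4\eta)n$, then $\mu(A)\le3\cdot2^q\lambda^{-\eta n/(d+1)}$, with $\lambda$ as in Lemma 5.*

*Proof.* We may assume $A$ is nonempty. Note that $A=-A$. For $x\in A$, choose $v(x)$ with $\langle v(x),T(S,x_S)\rangle>0$ for all $S$, in such a way that $v(-x)=-v(x)$. We use the following observation.

$(*)$ If some points of $A$ all agree on $k$ coordinates, then $0$ is not in the convex hull of their vectors $v(x)$.

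Indeed, these vectors all have positive inner product with the same $T(S,\tau)$.

(a) Suppose $A$ shatters a set $J$ of size $k+d$. Extend each $s\in\{\pm1\}^J$ to a point $x^s\in A$, with $x^{-s}=-x^s$. The points indexed by a $d$-face agree on $k$ coordinates. So Lemma 4, applied to $s\mapsto v(x^s)$, contradicts $(*)$. Hence $A$ has VC dimension less than $k+d$, and the Sauer–Shelah lemma [14] gives $|A|\le\sum_{i<k+d}\binom ni$.

(b) Split $[n]$ into $q$ equal groups, and draw $x$ and $R$ as in Lemma 5. For $s\in\{\pm1\}^q$, obtain $x^s$ from $x$ by multiplying group $j$ by $s_j$. Each $x^s$ is uniform and independent of $R$.

By Markov's inequality, $\sum_s\lambda^{D_R(x^s)}\le3\cdot2^q/\mu(A)$ with probability at least $2/3$, and $|R|\le2\eta n$ with probability at least $1/2$. Fix an outcome where both hold. Then for every $s$,

$$
D_R(x^s)\le b:=\log_\lambda\big(3\cdot2^q/\mu(A)\big).
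$$

Choose $y^s\in A$ attaining $D_R(x^s)$, with $y^{-s}=-y^s$. Any collection of at most $d+1$ points $y^s$ indexed by one $d$-face agrees outside at most

$$
dn/q+|R|+(d+1)b\le3\eta n+(d+1)b
$$

coordinates. If $(d+1)b\le\eta n$, they agree on $k$ coordinates, and Lemma 4 again contradicts $(*)$. So $b>\eta n/(d+1)$, which gives the claim. ∎

**Proof of Theorem 2(a).** Fix $\rho'\in(\rho,1)$, taking $\rho'<1/2$ if $\beta<\ln2$, and let $k=\lceil\rho'n\rceil$. We can choose $n\le CN$ so that Lemma 6 gives $\mu(A)\le\delta/4$ for every $T$. For $\beta<\ln2$, use part (a) and Hoeffding's inequality. Otherwise use part (b) with $\eta=(1-\rho')/5$.

Represent $h|_\partial$ by its coefficient vector $w(h)\in\mathbb R^d$, so that evaluation at any $z\in\partial$ is a linear functional of $w(h)$. Put $\varepsilon=2^{-n-2}$. Call an unordered initial sample *bad* if some $v$ satisfies

$$
\mathbb P\big(\langle v,w(h_1)\rangle\le0\mid\text{initial sample}\big)<\varepsilon.
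$$

This probability is upper semicontinuous in $v$. We may therefore take as witness the first such $v$ in a fixed enumeration of $\mathbb Q^d$.

Form $n$ disjoint blocks of $\lfloor m/n\rfloor$ pairs. When $m\ge Cn$, any $k$ blocks contain at least $(\rho+\rho')m/2$ pairs. By Lemma 1(a), after increasing $C$, a bootstrap within them fails with probability at most $\varepsilon$.

For each $k$-set $S$ of blocks, select one $\tau$ from each pair $\pm\tau\in\{\pm1\}^S$. Mirror the blocks with $\tau_i=-1$, run a bootstrap within the blocks $S$, and call the resulting coefficient vector $T(S,\tau)$. Set $T(S,-\tau)=-T(S,\tau)$. By Lemma 1(b), this vector has the law it would have if the procedure were run directly with $-\tau$. Let $A$ be the resulting random set in Lemma 6.

Fix $x\in\{\pm1\}^n$, and let $\mathcal T^x$ be the unordered sample after mirroring the blocks with $x_i=-1$. The mirrored list has the law of the original list. So by Lemma 1(a), given $\mathcal T^x$, each $T(S,x_S)$ is within total variation distance $\varepsilon$ of an ordinary bootstrap coefficient vector for $\mathcal T^x$.

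If $\mathcal T^x$ is bad with witness $v$, then all the inner products $\langle v,T(S,x_S)\rangle$ are positive, except with conditional probability at most $2\varepsilon\binom nk\le1/2$. When they are all positive, $x\in A$. Averaging over $x$ gives

$$
\tfrac12\,\mathbb P(\text{the initial sample is bad})\le\mathbb E\mu(A)\le\delta/4.
$$

Now suppose the initial sample is not bad. Then every halfspace $\{w:\langle v,w\rangle\le0\}$ has bootstrap probability at least $\varepsilon$. These halfspaces have VC dimension at most $d$. By the $\varepsilon$-net theorem [15], $K$ independent draws hit all of them with probability at least $1-\delta/2$ once

$$
K\ge C\varepsilon^{-1}\big(d\ln(1/\varepsilon)+\ln(1/\delta)\big).
$$

This holds for $K\ge e^{CN}$. Applying it to evaluation at $z$ and to its negative shows that no $z\in\partial$ is missed. ∎

**Proof of Theorem 2(b).** Here $\partial=\{z:z_1=0\}$. The vector $w(h)\in\mathbb R^d$ consists of the intercept and the weights of $z_2,\dots,z_d$. The logistic model is well specified, and the true value of this vector is zero.

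Fix $d$ and $K$, and let $m\to\infty$. For each bootstrap sample, the average Hessian converges in probability to the positive definite population Hessian, uniformly over parameters within $O(m^{-1/2})$ of the truth. The penalty is negligible at this scale. The linearization of convex M-estimators [16] therefore expresses the parameter error as a fixed invertible matrix times the average gradient at the truth, up to $o_P(m^{-1/2})$.

That average gradient is the average over the initial sample plus a resampling fluctuation. Given the initial sample, the $K$ fluctuations are independent and centered. Their limiting covariance is $1/\beta$ times that of the initial average. The within-class covariance of the gradient is positive definite, because no nonzero affine function times the logistic residual is constant. The central limit theorem now gives, for some invertible matrix $M$,

$$
\big(\sqrt m\,w(h_j)\big)_{j\le K}\ \Longrightarrow\ \big(M(G_0+G_j/\sqrt\beta)\big)_{j\le K},
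$$

where $G_0,\dots,G_K$ are independent $\mathcal N(0,I_d)$ vectors.

Lying in a common open halfspace through the origin is an open condition, and it is preserved by invertible linear maps. It also implies a missed point: perturb the normal so that its intercept coordinate is nonzero, and rescale it to the form $(1,z_2,\dots,z_d)$.

Use $G_0$ as the normal for the vectors $G_0+G_j/\sqrt\beta$. The portmanteau theorem and a union bound give

$$
\liminf_{m\to\infty}\mathbb P(\text{some point is missed})\ge1-\mathbb P\big(\|G_0\|^2<(1-\eta/2)d\big)-Ke^{-(1-\eta/2)\beta d/2}.
$$

For $K\le e^{(1-\eta)\beta d/2}$, the right side tends to 1 as $d\to\infty$. ∎
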